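# Almost Optimal Training with Small I.I.D. Groups via Merging Partial Reduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial reduce trains a model on $N$ workers that synchronize in temporary groups of size $P$. Its convergence bound depends on a spectral gap and deteriorates without limit as one worker slows down. We study smooth nonconvex training on shared data when the groups are i.i.d. from an arbitrary distribution known to the controller. We replace the spectral gap by a quantity built from round-trip probabilities, and we replace model averaging by a rule that copies and merges gradient sums. The rule never looks ahead in the schedule and needs $O(d+\log^3N)$ numbers per worker for a model of dimension $d$. For sufficiently small target error, we prove a lower bound for every group distribution. It covers all zero-respecting algorithms, including those that know all future groups and send unlimited messages. The two bounds agree up to $N^{o(1)}$ when $P=N^{o(1)}$, and up to $(P\log N)^{O(1)}$ under a doubling condition.

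**KEYWORDS:** Distributed machine learning, Heterogeneity, Partial reduce, Lower bounds

## 1 INTRODUCTION

Data-parallel training with All-Reduce runs at the pace of the slowest worker. Miao et al. [1] remove this barrier with *partial reduce* (P-Reduce): a controller groups the first $P$ ready workers, and they average their models. Their main theorem describes the cluster by the spectral gap $1-\rho$ of the expected averaging matrix. This description is pessimistic in several common situations.

**Case 1: (Stragglers)** One nearly idle worker drives the gap to zero, although the others could train without it.

**Case 2: (Sparse topology)** On a ring, averaging spreads information diffusively, while forwarding spreads it at constant speed.

**Case 3: (Rare links)** Every remote site may be slow to reach on average, and yet a random few respond quickly in each period.

Exploiting such contacts is difficult when messages are small. A worker does not know which contact will be useful, so it should pass copies of its gradient to many others. Storing all copies takes too much memory, and adding them counts some gradients repeatedly. This raises the question: *can an online partial reduce with model-sized messages compete, on every group distribution, with algorithms that have unlimited messages and know the future?*

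We show that it can, up to a subpolynomial factor for small groups. Throughout, the workers share one data distribution and the groups are i.i.d. Our contributions are as follows:

- We propose **merging partial reduce**. It accepts the groups as they come, and changes what their members exchange.
- For every group distribution known to the controller, we prove a convergence bound that needs **no spectral gap** (Theorem 1).
- We prove a **lower bound for each distribution** against zero-respecting algorithms (Theorem 2). For small target error and $P=N^{o(1)}$, it matches Theorem 1 up to $N^{o(1)}$.
- A simple variant needs no knowledge of the distribution. Under the spectral assumption of [1], it replaces their network error by a cost per step that is independent of the noise (Proposition 1).

## 2 PRELIMINARIES

### 2.1 Distributed SGD

We minimize $F:\mathbb R^d\to\mathbb R$ from the point $0$, with $F(0)-\inf F\le\Delta$. The smoothness constant is $L$ and the gradient variance is at most $\sigma^2$. For $0<\epsilon\le L\Delta$, an *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$. We assume $2\le P\le N$ and write

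$$\ell=\lceil\log_2N\rceil,\qquad B=1+\lceil2\sigma^2/\epsilon\rceil .$$

All unspecified constants are absolute.

### 2.2 Communication Mechanism

Training proceeds through groups $S_1,S_2,\dots$ of $P$ workers. On leaving a group, a worker chooses a point and computes one stochastic gradient there. That gradient is ready at its next group. Vectors travel only inside groups, and the controller handles only metadata. The *cost* of an algorithm is the expected number of groups it uses.

Let $W_k$ be the matrix that averages over $S_k$, and let $\rho$ be the second largest eigenvalue of $\mathbb EW_k$. After $K$ groups, Theorem 1 of [1] bounds the mean squared gradient at the averaged model by

$$\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{P}+\frac{2\eta^2L^2\sigma^2N^3\bar\rho}{P^2},\qquad \bar\rho=\frac{\rho}{1-\rho}+\frac{2\sqrt\rho}{(1-\sqrt\rho)^2},$$

for small enough step size $\eta$. To certify an $\epsilon$-solution, this bound needs $K$ of order at least

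$$\frac{L\Delta}{\epsilon}\Big(\frac{\sigma^2}{P\epsilon}+\frac{\sqrt{N^3\bar\rho}}{P}\cdot\frac{\sigma}{\sqrt\epsilon}\Big).\tag{1}$$

### 2.3 Heterogeneous Training

**Existing studies.** Analyses of averaging on random or changing networks [2, 3, 4] depend on a mixing parameter. For a fixed mixing matrix, Takezawa et al. [5] sharpen the noise term using the whole spectrum, while another term of their nonconvex bound retains the gap. The optimality results in [6, 7] concern worst cases over classes of networks. Woodworth et al. [8] give convex lower bounds in terms of the depth and size of a dependency graph.

The closest work is Fragile SGD of Tyurin and Richtárik [9]. It collects minibatches at a pivot worker. Given bounds on computation times and symmetric link delays, it is optimal up to $\log N$ among zero-respecting methods. Tyurin [10] studies bandwidth constraints. We borrow the pivot architecture from [9], but fixed spanning trees are too slow here. With uniform random pairs, a prescribed link appears once in about $N^2/2$ groups, while a rumor reaches everyone in $O(N\log N)$ groups.

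For aggregation alone, the speed of gossip averaging is governed by the spectral gap [11]. Mosk-Aoyama and Shah [12] estimate sums in rumor-spreading time, with an overhead that grows with the required precision.

**Heterogeneity modeling.** Let $\nu$ be the distribution of a group. Put $p_j=\Pr(j\in S_1)$ and $p(Y)=\sum_{j\in Y}p_j$. We discard workers with $p_j=0$.

The controller stamps the groups with the points of an independent unit-rate Poisson process. In this virtual time, each set $S$ *fires* independently at rate $\nu(S)$, and a period of length $t$ contains $t$ groups on average.

The *flood* $R_t(Y)$ starts from a set $Y$ and absorbs each firing group that intersects it. Define

$$q_t(Y,Y')=\Pr\big(R_t(Y)\cap Y'\neq\emptyset\big).$$

Time reversal shows that $q_t$ is symmetric. Our two parameters are the *round-trip throughput* and the *collection time*:

$$Q(t)=\max_c\sum_jp_j\,q_t(c,j)^2,\qquad H(B)=\inf_{t>0}\Big(t+\frac{B}{Q(t)}\Big).\tag{2}$$

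One factor $q_t(c,j)$ accounts for the model reaching $j$, and the other for the gradients returning. The function $Q$ is nondecreasing, and $P/N\le Q(t)\le P$.

## 3 MERGING PARTIAL REDUCE

Both variants below run $x\leftarrow x-\hat g/L$, where each coordinate of $\hat g$ averages at least $B$ stochastic gradients at $x$. They output a uniformly chosen one of the first $\lceil4L\Delta/\epsilon\rceil$ iterates. A *token* is a sum of gradients. It may have many copies, and distinct tokens contain disjoint sets of gradients.

### 3.1 Full Merging

First, flood $x$ to all workers. During the next $\lceil B/P\rceil$ groups, each worker adds up its own finished gradients. These $N$ sums are the initial tokens.

From then on, a group holding several distinct tokens replaces them by their sum, and the controller voids all other copies of the summands. If the group holds a token, every member leaves with a copy. When only one token remains, one of its holders takes the step.

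### 3.2 Selective Merging

#### 3.2.1 Limitations of full merging

Full merging waits for everyone. It can also merge a large token at a poorly connected worker and strand it there. We therefore allow merges only at workers from which a token can probably return to a useful position. Elsewhere tokens stay separate, and we will show that few of them ever meet there.

#### 3.2.2 Gathering at a root

Fix a root $c$ and a horizon $t$, and set

$$\beta=1+1/\ell,\qquad \delta=\frac1{80P\ell^2},\qquad t_a=\beta^{\ell-a}t .$$

The *level* of $c$ is $0$. The level of $w\ne c$ is the least $a\in\{1,\dots,\ell\}$ with $q_{t_a}(w,c)\ge2^{-a}$, or $\infty$ if there is none. Let $A_{a,0}$ be the set of workers of level $a$. Around it, define nested *layers*

$$A_{a,k+1}=\{w:\ q_{\beta^{k+1}t_a}(w,A_{a,k})\ge\delta\}.$$

Each token has a *state* $(a,r,k)$ and a *home* in $A_{a,k}$. The *rank* $r$ counts merges, in the manner of fragment levels in distributed spanning-tree algorithms [13]. Tokens with the same home and state are always added together, keeping that state.

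**Algorithm 1: Gather$(c,t)$**

Each worker of finite level $a$ is the home of its input vector, in state $(a,0,0)$.

For $a=\ell,\dots,1$, for $r=0,\dots,\ell$, and for $k=r,\dots,0$, run $400P\ell^3$ windows of length $\beta^kt_a$. In each window:

1. The tokens in state $(a,r,k)$ are *live*. The *zone* is $A_{a,k+1}$. The *target* is $A_{a,k-1}$ if $k\ge1$, and the set of workers of level below $a$ if $k=0$.
2. Each firing group applies the first rule that fits.
   - **Move.** If it contains a target worker, all live tokens it holds take such a worker as their home. For $k\ge1$ their state becomes $(a,r,k-1)$. For $k=0$ we choose a member of least level $a'$, and the state becomes $(a',0,0)$.
   - **Merge.** If it contains a zone worker and holds at least two live tokens, all of these are summed. The sum has that worker as its home and state $(a,r+1,k+1)$.
   - **Copy.** Each member receives every live token held in the group.
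3. A live token whose home is already in the target moves at the start of the window.
4. A token that moves or merges stops being live, and its old copies are void. At the end of the window, all copies away from home are void.

If a worker would ever hold $20\ell$ or more live tokens, abort and deliver nothing. Otherwise deliver the token at $c$ in state $(0,0,0)$.

#### 3.2.3 Training

Choose $c$ to attain the maximum in $Q(t)$. Split the coordinates into at most $\ell^3$ blocks of size at most $\lceil d/\ell^3\rceil$.

**Algorithm 2: One gradient estimate at $x$**

For each block, repeat the following round until a single round delivers at least $B$ gradients. Their average is that block of $\hat g$.

1. Wait for a group containing $c$, after which $c$ computes at $x$.
2. Flood $x$ afresh from $c$ for time $t$.
3. For time $16PB/Q(t)$, each worker reached in step 2 sums this block of its finished gradients.
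4. Run Gather$(c,t)$ on these sums. All other workers input zero.

### 3.3 Theoretical Analysis

#### 3.3.1 Assumptions

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz. All workers draw independent samples from one distribution, with $\mathbb Eg(x)=\nabla F(x)$ and $\mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** The groups are i.i.d. with distribution $\nu$ and are independent of the samples.

These are the assumptions of [1], with their independence condition read as i.i.d. sampling and their spectral gap condition removed.

#### 3.3.2 Convergence Property

**Proposition 1 (Full merging).** *Let $\tau$ be the expected number of groups until the flood from every worker covers all workers. Under Assumptions 1–2, if $\tau<\infty$, full merging finds an $\epsilon$-solution at cost*

$$O\Big(\frac{L\Delta}{\epsilon}\Big(\frac{\sigma^2}{P\epsilon}+\ell\tau\Big)\Big).$$

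*If $\rho<1$, then $\tau=O(\ell/(1-\rho))$.*

Our main result removes the need to reach every worker.

**Theorem 1 (Convergence of selective merging).** *Let Assumptions 1–2 hold, let the controller know $\nu$, and put $\Lambda=25600P\ell^6$. For every $t>0$, selective merging finds an $\epsilon$-solution at cost*

$$O\Big(P^3\ell^{11}\cdot\frac{L\Delta}{\epsilon}\cdot\frac{Q(\Lambda t)}{Q(t)}\Big(t+\frac{B}{Q(t)}\Big)\Big).\tag{3}$$

*For every $\nu$, a suitable $t$ gives cost at most*

$$\frac{L\Delta}{\epsilon}\,H(B)\cdot\exp\Big(O\big(\sqrt{\log N\,\log(P\ell)}\big)\Big).\tag{4}$$

*If $Q(2s)\le\kappa Q(s)$ for all $s$, the last factor can be replaced by $(P\ell)^{O(1+\log\kappa)}$.*

#### 3.3.3 Optimality

An algorithm is *zero-respecting* if two conditions hold. Each query uses only coordinates that are nonzero in some gradient that could have reached the querying worker through earlier groups. The output uses only coordinates that are nonzero in some finished gradient. This is the class considered in [9], adapted to groups. It contains both of our variants and P-Reduce with any averaging weights.

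**Theorem 2 (Lower bound for every distribution).** *There is a constant $c_0>0$ with the following property. For every $\nu$, all $L,\Delta>0$, $\sigma\ge0$ and $0<\epsilon\le c_0L\Delta/\ell$, there is a problem of dimension $O(L\Delta/\epsilon)$ satisfying Assumption 1 on which, under Assumption 2, every zero-respecting algorithm that finds an $\epsilon$-solution has cost at least*

$$\frac{c_0}{P^3\ell^3}\cdot\frac{L\Delta}{\epsilon}\,H(B).$$

*This holds even if the algorithm knows all groups in advance and has unlimited memory and message size.*

In this range of $\epsilon$, and for $P=N^{o(1)}$, the optimal zero-respecting cost is therefore $N^{\pm o(1)}H(B)L\Delta/\epsilon$ for every $\nu$. Foresight and unlimited bandwidth together gain at most a factor $N^{o(1)}$. All proofs are in the Appendix.

## 4 IMPLEMENTATION

**Workers.** In Algorithm 1, a worker stores at most one token per state and fewer than $20\ell$ live tokens, so $O(\ell^3)$ tokens in all. Each token covers a single block. Including $x$ and the current gradient, a worker stores $O(d+\ell^3)$ numbers, and a group transmits $O(P(d+\ell^3))$ numbers. For $d\ge\ell^3$, both are within a constant factor of the original P-Reduce. Full merging always needs only $O(d)$ numbers per worker.

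**Controller.** The controller tracks token identifiers, states and gradient counts. It never sees a gradient value. Virtual time causes no physical waiting, and a worker can erase void copies at its next group. Selective merging requires the levels and layers, which are computed once from $\nu$. We do not charge for this computation or for metadata.

## 5 COMPARISON

**General distributions.** Suppose $P\le N/2$. Since $\operatorname{tr}W_k=N-P+1$, we have $\rho\ge1/2$ and hence $\bar\rho\ge(1-\rho)^{-2}$. The network term in (1) is then at least

$$\frac{N^{3/2}}{P(1-\rho)}\cdot\frac{\sigma}{\sqrt\epsilon}.$$

Proposition 1 replaces it by $O(\ell^2/(1-\rho))$. The following examples, all with $P=2$, show what $H(B)$ adds.

**Stragglers.** Suppose that with probability $1/2$ the group is a uniform pair among $n$ fast workers. Then $Q(t)\ge1/4$ for some $t=O(n\log n)$. As $Q\le2$, bound (3) is $\ell^{O(1)}(n+B)L\Delta/\epsilon$, however slow the other workers are. Bound (1) can be arbitrarily large.

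**Ring.** Let the group be a uniform edge of a cycle. A flood advances at rate $1/N$ in each direction, so $Q(t)\asymp\min\{1,1/N+t/N^2\}$. This function satisfies the doubling condition, and $H(B)\asymp B+N\sqrt B$. For $\sigma^2\ge\epsilon$, the corresponding factor in (1) has order $B+N^{9/2}\sqrt B$.

**Rare links.** Take a hub and $n$ sites of two workers each. The hub meets one designated worker of each site with probability $\alpha\le n^{-2}$, and each site meets internally with probability $1/n-\alpha$. For $t\le1/\alpha$ we have $Q(t)\ge(\alpha t)^2/4$. When $B\asymp1/(n\alpha)$, this gives $H(B)=O(n^{-1/3}/\alpha)$. Training within one site, or waiting for any prescribed link, costs order $1/\alpha$ per step. Using whichever sites happen to respond thus gains a polynomial factor.

## 6 CONCLUSIONS

For small i.i.d. groups and shared data, the collection time $H(B)$ determines the cost of zero-respecting nonconvex training to small error, up to a subpolynomial factor. An online rule with model-sized messages attains this cost when the group distribution is known.

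The guarantees concern the merging rule and do not extend to plain model averaging. The logarithmic factors are large, and we make no empirical claim. It remains open whether the gap is $(P\log N)^{O(1)}$ without the doubling condition, and whether (4) is attainable without knowing $\nu$.

## APPENDIX: PROOFS

### A.1 The Outer Iteration and Proposition 1

The choice of delivered gradients depends only on the groups and their time stamps. Condition on these. Then $\hat g$ is unbiased at the current point $x$. If $\sigma_b^2(x)$ is the variance of block $b$ of one gradient, the variance of $\hat g$ is at most $\sum_b\sigma_b^2(x)/B\le\sigma^2/B$. The standard descent argument [14] gives

$$\mathbb EF(x_{i+1})\le\mathbb EF(x_i)-\frac1{2L}\mathbb E\|\nabla F(x_i)\|^2+\frac{\sigma^2}{2LB}.$$

Summing over $T=\lceil4L\Delta/\epsilon\rceil$ steps yields $\mathbb E\|\nabla F(\hat x)\|^2\le2L\Delta/T+\sigma^2/B\le\epsilon$. For both variants it remains to bound the cost of one step.

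*Proof of Proposition 1.* An *epoch* lasts until the floods started from all workers at its beginning are complete. Its expected length is $\tau$. Broadcasting $x$ takes at most one epoch, after which every worker is computing at $x$.

During merging, each worker holds at most one token and each token has a holder. A token that survives an epoch unmerged is held by everyone, so it was the only token. Hence each epoch at least halves the number of tokens until one remains. One step costs at most $(\ell+1)\tau+\lceil B/P\rceil$.

To bound $\tau$, let $y=W_k\cdots W_1e_i$. Each $W_k$ is an orthogonal projection, so, as in [11], $\mathbb E\|y-\mathbf 1/N\|^2\le\rho^k$. If the flood from $i$ is incomplete, then $y$ has a zero entry and this squared norm is at least $N^{-2}$. Markov's inequality and a union bound over $i$ give

$$\tau\le\sum_{k\ge0}\min\{1,N^3\rho^k\}=O(\ell/(1-\rho)).\qquad\square$$

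### A.2 Tail Bounds for Floods

The first lemma compares a flood with a slightly faster one. Obtaining exponential tails from such a comparison is an idea from subcritical percolation, and our starting point was Vanneuville's argument [15].

For a set $U$ of workers, call a group *inner* if it lies in $U$, and *outer* otherwise. Let $\mathcal G_s$ be generated by the inner firings up to time $s$.

**Lemma 1.** *Let $\Phi\ge0$ be a monotone subadditive set function, and put $f_s(Y)=\mathbb E\Phi(R_s(Y))$. Let $0<\zeta\le1$, and suppose $f_{(1+\zeta)u}(w)\le\mu$ for all $w\in U$. For $z\in U$ define*

$$V_s=\mathbb E\big[f_{(1+\zeta)(u-s)}(R_s(z))\mid\mathcal G_s\big],\qquad0\le s\le u.$$

*Then $\Pr\big(\sup_sV_s>\mu(1+Ph/\zeta)\big)\le e^{-h}$ for all $h\ge0$.*

*Proof.* We may assume $\mu>0$. Since $R_s(Y\cup Y')=R_s(Y)\cup R_s(Y')$, the function $f_s$ is monotone and subadditive. It is nondecreasing in $s$ and satisfies the backward equation

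$$\partial_sf_s(Y)=\sum_{S:\,S\cap Y\ne\emptyset}\nu(S)\big(f_s(Y\cup S)-f_s(Y)\big).$$

Write $f=f_{(1+\zeta)(u-s)}$ and

$$J_S=\mathbb E\big[(f(R_{s-}\cup S)-f(R_{s-}))\mathbf 1\{S\cap R_{s-}\ne\emptyset\}\mid\mathcal G_{s-}\big]\ge0 .$$

When an inner group $S$ fires, $V$ jumps by $J_S$, which is at most $P\mu$ by subadditivity. Between inner firings, the conditional law of $R_s$ evolves under the outer groups alone. Therefore

$$\frac{dV_s}{ds}=\sum_{S\text{ outer}}\nu(S)J_S-(1+\zeta)\sum_S\nu(S)J_S\le-(1+\zeta)\sum_{S\text{ inner}}\nu(S)J_S .$$

Let $\theta=\zeta/(P\mu)$. For inner $S$ we have $\theta J_S\le\zeta\le1$, so $e^{\theta J_S}-1\le(1+\zeta)\theta J_S$. Thus $e^{\theta V_s}$ is a bounded supermartingale. Since $V_0\le\mu$, the maximal inequality proves the claim. $\square$

**Lemma 2.** *Let $R,R'$ be independent floods from one worker, each of duration at most $u$. For every integer $n\ge\ell$,*

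$$\|p(R\cap R')\|_{L^n}\le8P^2n^2Q(2u).$$

*Proof.* Let $b_j\ge0$ be weights. Apply Lemma 1 with $U$ the set of all workers, $\zeta=1$ and $\Phi(Y)=b(Y)=\sum_{j\in Y}b_j$. A unit exponential variable has $L^n$ norm at most $n$, so

$$\|b(R)\|_{L^n}\le2Pn\max_w\sum_jb_j\,q_{2u}(w,j).\tag{5}$$

Put $b^w_j=p_jq_{2u}(w,j)$. Conditioning on $R$ and applying (5) to $R'$ gives

$$\mathbb E\big[p(R\cap R')^n\mid R\big]\le(2Pn)^n\sum_wb^w(R)^n.$$

By (5) and Cauchy–Schwarz, $\|b^w(R)\|_{L^n}\le2PnQ(2u)$. Take expectations and use $N^{1/n}\le2$. $\square$

### A.3 Analysis of Gather

**Lemma 3.** *Algorithm 1 takes time at most $\Lambda t/2$. If $q_t(j,c)\ge1/N$, it delivers the input of $j$ with probability at least $q_t(j,c)/4$.*

*Proof.* There are at most $\ell(\ell+1)^2\cdot400P\ell^3\le1600P\ell^6$ windows, each of length at most $\beta^{2\ell}t<8t$. This gives the time bound.

A token of rank $r$ contains at least $2^r$ inputs, so $k\le r\le\ell$ always holds. Every transition leads to a state that is processed later, or to $(0,0,0)$. We analyze the process with the abort rule switched off, and bound the probability of an abort separately.

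**Step 1: Aborts are unlikely.** Consider a window of length $u$ for state $(a,r,k)$, and let $U$ be the complement of the zone. After an outer firing, the group holds at most one live token. All homes of live tokens lie in the zone and are distinct. Hence a zone worker never holds more than one live token.

Fix $z\in U$. Let $E$ be the event that the flood from $A_{a,k}$ reaches $z$ within the window. Apply Lemma 1 in reversed time, with $\Phi(Y)=\mathbf 1\{Y\cap A_{a,k}\ne\emptyset\}$, $\zeta=1/\ell$, $\mu=\delta$ and $h=20\ell$. Except with probability $e^{-20\ell}$,

$$\Pr(E\mid\text{inner firings})\le\delta(1+20P\ell^2)\le1/2.$$

Suppose $z$ holds $20\ell$ live tokens at some moment. Each arrived from $A_{a,k}$ along a sequence of firings. No two of these sequences share an outer firing, because two tokens cannot both stay live through one. Given the inner firings, $E$ is therefore witnessed by $20\ell$ disjoint sets of outer firings.

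The van den Berg–Kesten inequality for Poisson processes [16, 17] states that an increasing event of probability $y$ has $h$ disjoint witnesses with probability at most $y^h$. Apply it to the outer firings, and take a union bound over workers and windows. The abort probability is at most

$$1600P\ell^6\cdot N\cdot\big(e^{-20\ell}+2^{-20\ell}\big)\le\frac1{4N}.$$

**Step 2: One window makes progress.** Condition on the past and consider a live token with home $z$. While it is live, its holders are exactly $R_s(z)$. If $k\ge1$, the definition of $A_{a,k}$ shows that it moves or merges with probability at least $\delta$.

Now let $k=0$, so that $u=t_a$. The definition of levels gives, for $1\le b\le\ell$,

$$\operatorname{level}(w)\ge b\ \Longrightarrow\ q_{t_{b-1}}(w,c)\le2^{1-b}.\tag{6}$$

Let $\xi$ be the time at which the token moves or merges, and let $S$ be the group that fires then. Let $a'$ be the first entry of its new state, so $a'=a$ for a merge. Since $c$ is in the target, the strong Markov property gives

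$$2^{-a}\le q_u(z,c)=\mathbb E\big[q_{u-\xi}(R_\xi,c);\ \xi\le u\big].\tag{7}$$

Apply Lemma 1 with $U$ the workers of level at least $a$, $\Phi(Y)=\mathbf 1\{c\in Y\}$, $\zeta=1/\ell$ and $h=2\ell$. By (6), we may take $\mu=2^{1-a}$.

Before $\xi$, the flood coincides with the flood that uses only inner firings. The latter is $\mathcal G_s$-measurable and is always contained in $R_s$. Hence, except with probability $e^{-2\ell}\le2^{-a-1}$,

$$q_{u-\xi}(R_{\xi-},c)\le\sup_sV_s\le2^{1-a}(1+2P\ell^2).$$

Every $w\in S$ has level at least $a'$, so $q_u(w,c)\le2^{1-a'}$. This follows from (6), and is trivial for $a'=0$. Since $R_\xi=R_{\xi-}\cup S$, outside the exceptional event we get $q_{u-\xi}(R_\xi,c)\le8P\ell^22^{-a'}$. Substituting in (7),

$$1\le16P\ell^2\,\mathbb E\big[2^{a-a'};\ \xi\le u\big].\tag{8}$$

**Step 3: A level loses no value.** Follow one input that is at level $a$ when the windows of that level begin, and condition on the past. Put $G=2^{a-a'}$ if it eventually moves to a level $a'<a$, and $G=0$ if it is stranded. We claim that $\mathbb EG\ge1$.

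Suppose not. Since $G$ is either zero or at least $2$, the input is stranded with probability above $1/2$. A stranded input is live during all windows of its final state. So the expected number of level-$a$ windows in which it starts live exceeds $200P\ell^3$.

On the other hand, it undergoes at most $\ell$ merges and at most $\ell$ moves between layers. By Step 2, the expected number of its live windows with $k\ge1$ is at most $2\ell/\delta=160P\ell^3$. Summing (8) over windows bounds the expected number with $k=0$ by $16P\ell^2(\ell+\mathbb EG)\le32P\ell^3$. The total is at most $192P\ell^3$, a contradiction.

Assign the input the value $2^{-a}$ at level $a$, and zero once it is stranded. By the claim, this value is a submartingale from one level to the next. Its final value is the indicator of delivery. If $q_t(j,c)\ge1/N$, then $j$ has finite level, and by (6) its initial value is at least $q_t(j,c)/2$. Subtracting the abort probability $1/(4N)$ proves the lemma. $\square$

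### A.4 Proof of Theorem 1

Write $Q=Q(t)$.

**Length of a round.** For $j\ne c$, a union bound over the firing at which a path leaves $c$ gives

$$q_t(c,j)\le t\sum_{w\ne c}\Pr(c,w\in S_1)\,q_t(w,j).$$

Taking $p$-weighted Euclidean norms over $j$, we obtain $\sqrt Q\le\sqrt{p_c}+tPp_c\sqrt Q$. So the expected wait in step 1 is $1/p_c\le4/Q+2Pt$. By Lemma 3, a round has expected length $O(P\ell^6(t+B/Q))$.

**Success of a round.** Let $I$ be the set of workers that are reached in step 2 and whose inputs are delivered in step 4. Put $Y=p(I)$. Gather ignores the values of its inputs, so these two steps are independent. Lemma 3 gives

$$\mathbb EY\ge\frac14\Big(Q-\frac P{N^2}\Big)\ge\frac Q8 .$$

Every delivered input comes from the time-reversed flood of $c$ over step 4. Lemma 2 with $n=\ell+1$ therefore gives $\|Y\|_{L^n}\le32P^2\ell^2Q(\Lambda t)$.

Put $y=\mathbb EY/(2\|Y\|_{L^n})$. Since $Y\le P$ and $Q\ge P/N$, we have $y\ge1/(16N)$. Hölder's inequality yields

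$$\Pr(Y\ge Q/16)\ge y^{1+1/\ell}\ge\frac y{32}=\Omega\Big(\frac{Q(t)}{P^2\ell^2Q(\Lambda t)}\Big).$$

The firings in step 3 are independent of $I$, and groups meeting $I$ fire at rate at least $Y/P$. When $Y\ge Q/16$, the number of these firings is Poisson with mean at least the integer $B$. It is then at least $B$ with probability at least $1/2$. Each such firing finishes a gradient that is delivered.

Rounds are i.i.d., so Wald's identity bounds the expected time for one block. Multiplying by $\ell^3$ blocks and $T$ steps proves (3), since the expected number of groups equals the expected virtual time.

**Choice of horizon.** Take $s$ with $s+B/Q(s)\le2H(B)$, and let $m=\lceil\sqrt{\log N/\log\Lambda}\rceil$. Since $Q(\Lambda^ms)/Q(s)\le N$, some $t=\Lambda^is$ with $0\le i<m$ satisfies $Q(\Lambda t)/Q(t)\le N^{1/m}$. For this $t$,

$$\frac{Q(\Lambda t)}{Q(t)}\Big(t+\frac B{Q(t)}\Big)\le2N^{1/m}\Lambda^{m-1}H(B)\le2e^{2\sqrt{\log N\log\Lambda}}H(B).$$

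The factor $P^3\ell^{11}$ is absorbed because $\log(P\ell)=O(\log N)$. This proves (4). Under the doubling condition, take $t=s$ and use $Q(\Lambda s)/Q(s)\le\kappa^{\lceil\log_2\Lambda\rceil}$. $\square$

### A.5 Proof of Theorem 2

An algorithm need not return to a fixed root. The next lemma shows that this freedom gains little. Let $D=\operatorname{diag}(p)$, view $q_t$ as an $N\times N$ matrix, and let $\lambda(t)$ be the operator norm of $D^{1/2}q_tD^{1/2}$. The diagonal entries show that $\lambda(t)\ge P/N$.

**Lemma 4.** $\lambda(t)\le64P^2\ell^2Q(4\ell t)$.

*Proof.* Let $n\in\{\ell,\ell+1\}$ be odd. The matrix is symmetric, so with $j_{n+1}=j_0$ its trace gives

$$\lambda(t)^{n+1}\le\sum_{j_0,\dots,j_n}\ \prod_{i=0}^np_{j_i}\,q_t(j_i,j_{i+1}).$$

Take $n+1$ consecutive windows of length $t$. The product of the $q_t$ factors is the probability that $j_i$ reaches $j_{i+1}$ in window $i+1$ for every $i$.

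Let $I_i$ be the set of workers that $j_0$ reaches during the first $i$ windows and that reach $j_0$ during the remaining windows. On the event above, $j_i\in I_i$ for all $i$. Each $I_i$ is the intersection of two independent floods from $j_0$, one in reversed time. Hölder's inequality and Lemma 2 give

$$\lambda(t)^{n+1}\le\sum_{j_0}p_{j_0}\,\mathbb E\prod_{i=1}^np(I_i)\le P\big(8P^2n^2Q(2nt)\big)^n .$$

Divide by $\lambda(t)\ge P/N$, take $n$-th roots, and use $n\le2\ell$. $\square$

**The hard problem.** We use the construction of Arjevani et al. [18, Lemmas 2 and 3]. Let $\operatorname{prog}(x)$ be the index of the last nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. For every integer $T\ge1$ and $\pi\in(0,1]$, they give $f:\mathbb R^T\to\mathbb R$ and an unbiased gradient estimator $g(x,z)$, with $z\sim\operatorname{Bernoulli}(\pi)$, such that:

- $f$ is $152$-smooth and $f(0)-\inf f\le12T$;
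- $\|\nabla f(x)\|>1$ whenever $x_T=0$;
- the variance of $g$ is at most $23^2(1-\pi)/\pi$;
- $\operatorname{prog}(g(x,z))\le\operatorname{prog}(x)+z$.

Put $\omega=152\sqrt{2\epsilon}/L$ and $F(x)=(L\omega^2/152)f(x/\omega)$, and scale $g$ accordingly. Choose

$$T=\Big\lfloor\frac{L\Delta}{3648\epsilon}\Big\rfloor,\qquad\frac1\pi=1+\frac{\sigma^2}{1058\epsilon}\ge\frac B{2116}.$$

Then Assumption 1 holds, $F(0)-\inf F\le\Delta$, and $\|\nabla F(x)\|^2>2\epsilon$ whenever $x_T=0$. For small $c_0$ we also have $T\ge8(\ell+1)$.

**Counting chains.** Call a gradient *marked* if $z=1$. A *chain* is a sequence of marked gradients in which the group that finishes each one reaches the worker of the next, strictly before the next is finished. By induction over groups, a zero-respecting output can have $\hat x_T\ne0$ only if a chain of length $T$ has been completed.

Let $\Gamma_{jw}=\Pr(j,w\in S_1)$. By Cauchy–Schwarz, $0\preceq\Gamma\preceq PD$. In a window of length $t$, integrate over the $n$ finishing times of a chain, using the independence of disjoint time intervals and $q_t(S,j)\le\sum_{w\in S}q_t(w,j)$. The expected number of chains of length $n$ is at most

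$$(\pi t)^n\,\mathbf 1^\top(\Gamma q_t)^{n-1}D\mathbf 1\le(\pi t)^nP\,(P\lambda(t))^{n-1}\le N\big(\pi tP\lambda(t)\big)^n.\tag{9}$$

Write $H=H(B)$. Definition (2) at time $H/2$ gives $Q(H/2)\le2B/H$. Take $t=H/(C_1P^3\ell^2)$ with a large constant $C_1$. Then $4\ell t\le H/2$, and Lemma 4 gives $\pi tP\lambda(t)\le1/2$. By (9), the longest chain in one window has expected length at most

$$\sum_{n\ge1}\min\{1,N2^{-n}\}\le\ell+1 .$$

**Conclusion.** Let an algorithm have cost $K$, and attach the virtual times independently of it. By Markov's inequality, it stops by time $4K$ with probability at least $3/4$. Cutting $[0,4K]$ into windows shows that the longest chain in this period has expected length at most $(4K/t+1)(\ell+1)$.

If this quantity were at most $T/4$, then $\hat x_T=0$ with probability at least $1/2$, and $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon$. So an $\epsilon$-solution requires $(4K/t+1)(\ell+1)>T/4$. Since $T\ge8(\ell+1)$,

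$$K>\frac{Tt}{32(\ell+1)}=\Omega\Big(\frac{L\Delta}{\epsilon}\cdot\frac{H(B)}{P^3\ell^3}\Big).\qquad\square$$
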